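# On the Number of Realizations Needed to Estimate the Interactions of Inhomogeneous Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov random fields with finite state space are studied whose conditional probabilities may change arbitrarily from site to site. It is proved that the structure of the interactions of order up to $t$ can be estimated from $2^t$ realizations, and not from fewer. With $2^t$ realizations, an estimator of linear complexity is strongly consistent on $\mathbb Z^d$, and matching minimax bounds hold for every family of candidate structures of bounded degree. With $2^t-1$ realizations, interactions of order $t$ and of any strength can be hidden exactly. More generally, the number of realizations needed to test a linear hypothesis on the form of an interaction is determined.

**Key Words:** Markov random field; interaction structure; incidental parameters; model selection; minimax estimation

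## 1. Introduction

A Markov random field with values in a finite set $A$ is described by its one-point specification, the conditional distribution at each site given the values elsewhere. Before a Gibbs potential can be fitted to data, one has to know which sets of sites interact. The interacting pairs give the basic neighborhood, and the larger interacting sets tell which higher-order terms the potential needs.

On $\mathbb Z^d$ this *model selection* problem has been treated with a single realization. Ji and Seymour [13] considered a finite list of candidate models. Csiszár and Talata [6] estimated the basic neighborhood with no prior bound on its size, and Talata [21] did so in nearly linear time. These results tolerate phase transition, but they require the one-point specification to be *the same at every site*.

Without this requirement one realization is not enough, because every random field is a mixture of fields with independent sites. The confusion of heterogeneity with interaction is an old difficulty of spatial statistics [1], and the natural remedy is to observe several realizations. However, each site now has parameters of its own, as in the problem of Neyman and Scott [17], and a bounded number of realizations determines none of them. The question is whether it can still determine the structure, and how many realizations are needed.

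An arbitrary graph of bounded degree can be recovered from a number of realizations logarithmic in the number of sites [4, 11, 14], and this order is necessary [20]. Dagan, Daskalakis, Dikkala and Kandiros [7] estimate Ising models from one or a few realizations. Their error is governed by the metric entropy of the family of interaction matrices, which is at least of the order of the number of edges when the coefficients are free. Gangrade, Nazer and Saligrama [9] detect large structural changes from a bounded number of realizations, for forests with a common edge weight.

This paper gives the exact answer: interactions of order up to $t$ require $2^t$ realizations. With this many, the *isolated disagreement (ID) estimator* finds their shapes in linear time and is strongly consistent (Theorems 1 and 2). With one realization fewer, the data may carry *no information at all* about interactions of order $t$ or higher (Theorem 3). A convexity criterion gives the corresponding number for every linear hypothesis on an interaction (Theorem 4). For example, testing the symmetry of pair interactions takes six realizations, while no finite number suffices to test the five-state clock form. Finally, once $2^t$ realizations are available, the minimax error over any family of structures of bounded degree is governed by the entropy of that family alone, as if the coefficients were known (Theorem 5). No mixing or uniqueness condition is used.

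Several ingredients have earlier sources. For $t=2$ our score is a relative of the four-sample statistic of [5] for conditional independence. Comparing independent copies on their disagreement set goes back to [22]. The concentration inequality combines Besag's coding [2] with Janson's coloring argument [12]. The lower bounds use moment matching [16] and a weighting of the coefficients known in physics as partial annealing [18]. Theorem 4 uses the fibers of a sufficient statistic [8] and forms derived from the arithmetic-geometric mean inequality [19]. Theorem 5 builds an estimator from tests, following Le Cam [15] and Birgé [3].

## 2. Markov Random Fields and the Main Results

The set $V$ of sites is either $\mathbb Z^d$ or an arbitrary finite set, and $|A|\ge2$. On $\mathbb Z^d$ distances are measured in the maximum norm, $\Delta_D$ is the ball of radius $D$ about $0$, and $C^i=C+i$. A random field $X=\{X(i):i\in V\}$ has distribution $Q$. For a finite region $\Phi$ and a block $g\in A^\Phi$, let $Q_\Phi(g|x)$ be the conditional probability of $X(\Phi)=g$ given that $X=x$ outside $\Phi$. We write $Q_i$ for $Q_{\{i\}}$.

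**Definition 1.** *The field is a* Markov random field with bound $q>0$ *if there is a graph on $V$ such that, for every $i$, the probability $Q_i(a|x)$ is at least $q$ and depends on $x$ only through the neighbors of $i$. On $\mathbb Z^d$ the edges must have bounded length. No relation is assumed between different sites.*

The following facts are standard [10].

**Lemma 1.** *The probability $Q_\Phi(g|x)$ is at least $q^{|\Phi|}$ and depends on $x$ only through the sites adjacent to $\Phi$. If $\Phi$ is a union of disjoint regions with no edges between them, then $Q_\Phi$ is the product of their conditional distributions.*

*Proof.* If two blocks differ only at $i$, the ratio of their $Q_\Phi$-probabilities is a ratio of values of $Q_i$. These ratios determine $Q_\Phi$, which gives the locality and the product form. The lower bound follows from the chain rule. □

Let $2\le|C|<\infty$. Given $g_0,g_1\in A^C$ and $y\in\{0,1\}^C$, define $g_y\in A^C$ by $g_y(i)=g_{y(i)}(i)$, and put $|y|=\sum_i y(i)$. The *strength* of $C$ is

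$$\delta(C)=\max_{x,g_0,g_1}\Big|\sum_{y\in\{0,1\}^C}(-1)^{|y|}\log Q_C(g_y|x)\Big|. \tag{1}$$

For a pair it is the largest conditional log odds ratio. We call $C$ an *interaction of order* $|C|$ if $\delta(C)>0$. Let $K(Q)$ be the family of interactions. For any family $K$ of regions, $K_t$ denotes its members with at most $t$ sites.

For $C'\subset C$, the difference $\log Q_C-\log Q_{C'}$ does not depend on the values in $C'$. Hence every subset of an interaction with at least two sites is an interaction. Also, $\delta(\{i,j\})=0$ exactly when $Q_i$ does not depend on $x(j)$. Thus $K_2(Q)$ is the smallest graph admissible in Definition 1, and neighbors will refer to this graph unless stated otherwise.

On $\mathbb Z^d$, a *shape* is a finite region with at least two sites whose lexicographically first site is $0$. Let $\mathcal S_t$ be the set of shapes having a translate in $K_t(Q)$. The *basic neighborhood* is $\Gamma_0=\{\pm v:\{0,v\}\in\mathcal S_2\}$, and its radius is denoted by $D_0$.

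We observe $m$ independent realizations $X^1,\dots,X^m$ with the same one-point specification. In the positive results they may come from different Gibbs distributions.

For a region $C$ with $s\ge2$ sites, label the first $2^s$ realizations as $X^{e,y}$, where $e\in\{1,2\}$ and $y\in\{0,1\}^C$ has even $|y|$. For $i\in C$ let

- $\xi_i=1$ if there are $a_0\ne a_1$ with $X^{1,y}(i)=X^{2,y}(i)=a_{y(i)}$ for all these $y$;
- $\xi_i=-1$ if there are $a_0\ne a_1$ with $X^{1,y}(i)=a_{y(i)}$ and $X^{2,y}(i)=a_{1-y(i)}$ for all these $y$;
- $\xi_i=0$ otherwise.

For a finite $B\supseteq C$, the *score* $\sigma(C,B)$ is $\prod_{i\in C}\xi_i$ if the $2^s$ realizations coincide on $B\setminus C$, and $0$ otherwise.

**Definition 2.** *Let $m\ge2^t$ realizations be observed in a finite region $\Lambda\subset\mathbb Z^d$. Given an integer $D\ge1$ and $\tau>0$, put $\bar\Lambda=\{i:\Delta_{3D}^i\subseteq\Lambda\}$. The* ID estimator $\widehat{\mathcal S}_t$ *consists of the shapes $C$ with at most $t$ sites and diameter at most $D$ for which*

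$$T(C)=\sum_{i\in\bar\Lambda}\sigma(C^i,C^i+\Delta_D)>\tau .$$

Write $\mathcal E(C)=\sum_{i\in\bar\Lambda}\delta(C^i)^2$ for the total squared strength of a shape.

**Theorem 1.** *If $D\ge D_0$, then with probability at least*

$$1-|\Delta_D|^{t-1}\exp\Big(-\frac{\tau^2}{2t^2|\Delta_D|^3|\Lambda|}\Big)$$

*we have*

$$\big\{C\in\mathcal S_t:\ \mathcal E(C)>2\tau q^{-t2^t|\Delta_D|}\big\}\subseteq\widehat{\mathcal S}_t\subseteq\mathcal S_t .$$

The theorems are proved in Section 3.

**Corollary 1.** *Let $|\Lambda_n|\ge n$, and use $D_n\to\infty$ with $D_n^d=o(\log|\Lambda_n|)$ and $\tau_n=|\Lambda_n|^{1/2}\log^3|\Lambda_n|$. Suppose that, for some $\varepsilon>0$ and all large $n$, every $C\in\mathcal S_t$ has $\mathcal E(C)\ge|\Lambda_n|^{1/2+\varepsilon}$. Then, for large $n$,*

$$\Pr\{\widehat{\mathcal S}_t\ne\mathcal S_t\}\le|\Lambda_n|^{-\log^2|\Lambda_n|},$$

*and $\widehat{\mathcal S}_t=\mathcal S_t$ eventually almost surely. In particular, the case $t=2$ determines $\Gamma_0$.*

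*Proof.* In Theorem 1, $q^{-t2^t|\Delta_{D_n}|}=|\Lambda_n|^{o(1)}$, and the exponent is eventually below $-2\log^3|\Lambda_n|$. The resulting bound is summable. □

**Theorem 2.** *If $\Lambda$ is a rectangular box, the ID estimator can be computed with $O(|\Lambda|)$ operations on words of $O(\log|\Lambda|)$ bits, uniformly in $D$.*

**Remark 1.** The exponent $1/2$ cannot be lowered for any fixed $m$. Fix, for the rest of the paper, a map $\eta$ of $A$ onto $\{-1,1\}$, and put $\chi_C(x)=\prod_{i\in C}\eta(x(i))$. Start from a positive i.i.d. field under which $\eta$ is centered. On $N$ disjoint translates of $C$, multiply the density by $1\pm\theta\chi_C$ with independent fair signs. The likelihood ratio of $m$ realizations has second moment

$$\big[\tfrac12(1+\theta^2)^m+\tfrac12(1-\theta^2)^m\big]^N\le e^{Nm^2\theta^4/2}.$$

The total squared strength is of order $N\theta^2$, so it cannot be detected when it is $o(N^{1/2})$.

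**Remark 2.** The proof of Theorem 1 uses independence only through the conditional laws of regions whose neighbors lie in $\Lambda$. By Lemma 1, it also applies to $2^t$ disjoint translates of $\Lambda$ in a *single* realization, provided they carry the same specification. Thus the translation invariance assumed in [6, 21] can be replaced by a $2^t$-fold repetition.

We turn to the converse. A *structure* is a family $K$ of finite regions with at least two sites, closed under taking subsets with at least two sites. On $\mathbb Z^d$ their diameters must be bounded. The *degree* of $K$ is the maximum degree of the graph $K_2$. Let $\mathcal Q(K,q,\delta_0)$ be the class of Markov random fields with bound $q$, with $K(Q)=K$, and with $\delta(C)\ge\delta_0$ for all $C\in K$.

**Theorem 3.** *Let $t\ge2$, $k\ge1$ and $m<2^t$. There are $q,\delta_0>0$ such that every structure $K$ of degree at most $k$ has a prior $\Pi_K$ on $\mathcal Q(K,q,\delta_0)$ for which the law of the data,*

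$$P_K=\int Q^{\otimes m}\,\Pi_K(dQ),$$

*depends on $K$ only through $K_{t-1}$. The constants do not depend on $V$. One may take either $\delta_0$ arbitrarily large or $q$ arbitrarily close to $1/|A|$.*

For $t=2$ the family $K_1$ is empty. Three realizations then have exactly the same law for every graph of degree at most $k$, including the graph with no edges.

**Corollary 2.** *No estimator of $\mathcal S_t$ based on fewer than $2^t$ realizations is consistent in probability. This holds even for fields in which all translates of all shapes in $\mathcal S_t$ have strength at least a prescribed $\delta_0$.*

*Proof.* Let $K$ be generated by the translates of a shape with $t$ sites, and let $K'=K_{t-1}$. By dominated convergence, a consistent estimator would have two different limits under $P_K=P_{K'}$. □

The absence of an interaction is one of many hypotheses about its form. Fix a shape $C$ and a proper linear subspace $W$ of the Euclidean space $\mathbb R^{A^C}$. We assume that $W$ contains every function that ignores some site of $C$, so terms of lower order are unrestricted. Put

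$$\delta_W(i)=\max_x\operatorname{dist}\big(\log Q_{C^i}(\cdot|x),W\big),$$

and consider the hypotheses

- $H_0$: $\delta_W(i)=0$ for all $i$;
- $H_1$: $\liminf_n|\Delta_n|^{-1}\sum_{i\in\Delta_n}\delta_W(i)^2>0$.

A *type of size $m$* is a vector $\alpha\in\{0,1,2,\dots\}^{A^C}$ with sum $m$. It records how many of $m$ realizations show each block.

**Definition 3.** *The space $W$ is* $m$-separated *from a linear space $W'\supsetneq W$ if there are types $\alpha,\alpha_1,\dots,\alpha_N$ of size $m$ and weights $\lambda_j>0$ with sum $1$ such that*

$$\alpha_j-\alpha\perp W\ \text{ for all }j,\qquad \sum_j\lambda_j\alpha_j-\alpha\perp W',\qquad \alpha_1-\alpha\not\perp W'. \tag{2}$$

*Let $\nu(W)$ be the least $m$ for which $W$ is $m$-separated from every $W'\supsetneq W$, and let $\nu(W)=\infty$ if there is none.*

**Theorem 4.** *If $m\ge\nu(W)$, there is a test based on $m$ realizations in $\Delta_n$ that is eventually almost surely correct for every Markov random field in $H_0\cup H_1$. If $m<\nu(W)$, there are priors on $H_0$ and on $H_1$ under which $m$ realizations have the same law on all of $\mathbb Z^d$.*

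**Corollary 3.** *The number $\nu(W)$ is finite if and only if $W^\perp$ is spanned by integer vectors. Suppose that $W^\perp$ is spanned by $\{0,\pm1\}$-vectors with $s$ nonzero entries, and has no nonzero vector with fewer nonzero entries. Then $\nu(W)=s$.*

*Proof.* Suppose $W^\perp$ is spanned by integer vectors of $\ell_1$-norm at most $m$. Given $W'\supsetneq W$, one of them, $v$, is not orthogonal to $W'$. Let $|v|$ be its entrywise absolute value. As $v$ has sum zero, the types $|v|$ and $|v|\pm v$ have equal size. Completed to size $m$ by the same blocks, they satisfy (2) with weights $1/2$. Hence $\nu(W)\le m$.

If the integer vectors of $W^\perp$ do not span it, let $W'$ be their orthogonal complement. The first and third conditions in (2) are then incompatible for every $m$.

Finally, take $W'=\mathbb R^{A^C}$. Then (2) gives $\alpha=\sum\lambda_j\alpha_j$, so $\alpha_1$ vanishes wherever $\alpha$ does. Thus $\alpha_1-\alpha$ is a nonzero vector of $W^\perp$ with at most $m$ nonzero entries, and $m\ge s$. □

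**Remark 3.** Let $C$ be a pair and $|A|\ge3$. If $W$ is spanned by the single-site functions and the symmetric functions, then $W^\perp$ consists of the circulations on the complete graph on $A$. These are spanned by triangles, and every nonzero one has at least six nonzero entries. Hence $\nu(W)=6$.

For the clock model, $A=\mathbb Z/5\mathbb Z$ and $W$ is spanned by the single-site functions and $\cos(2\pi(a-b)/5)$. Every integer vector in $W^\perp$ is orthogonal to the Galois conjugate $\cos(4\pi(a-b)/5)$, which is not in $W$. Hence $\nu(W)=\infty$.

The next result needs no lattice. Let $V$ be finite, and let $\mathcal K$ be any family of structures of degree at most $k$ whose regions have at most $t$ sites. The error is measured by the size $\rho(K,K')$ of the symmetric difference. Let $H(r)$ be the logarithm of the largest size of a subfamily of $\mathcal K$ with all mutual distances in $(r,4r]$. For $\beta>0$ put

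$$r(\beta)=\sup\{r>0:H(r)\ge\beta r\},\qquad\sup\emptyset=0.$$

**Theorem 5.** *(i) Let $m\ge2^t$. There are $c_1,c_2>0$, depending only on $t,k,q,\delta_0$, and an estimator $\widehat K\in\mathcal K$ such that*

$$\Pr\big\{\rho(\widehat K,K_t(Q))\ge c_1r(c_2m)+u\big\}\le c_1e^{-c_2mu},\qquad u>0,$$

*for every field with bound $q$, with $K_t(Q)\in\mathcal K$, and with $\delta(C)\ge\delta_0$ for $C\in K_t(Q)$.*

*(ii) For every $m$, every $J>0$ and every estimator, there is $K\in\mathcal K$ such that, under $Q_K\propto\exp(J\sum_{F\in K}\chi_F)$,*

$$\Pr\{\rho(\widehat K,K)\ge r(16Jm)/4\}\ge1/4 .$$

**Remark 4.** Take $J=c_2/16$. Up to a constant factor and an additive $O(1/m)$, the error with arbitrary unknown coefficients is no larger than the minimax error with all coefficients known and equal to $J$. Since $r(\beta)\le\beta^{-1}\log|\mathcal K|$, every family with $\log|\mathcal K|=o(|V|)$ is learned with $o(|V|)$ errors from $2^t$ realizations. For all graphs of degree at most $k$ we have $H(r)\le8r\log|V|$, which gives back exact recovery from $O(\log|V|)$ realizations. The constants are exponential in $k$. Unlike the ID estimator, $\widehat K$ uses $q$ and $\delta_0$ and need not be efficiently computable.

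The positive results rest on the following inequality.

**Theorem 6.** *Let the graph of the field have degree at most $k$. Let $B_1,\dots,B_N$ be regions of size at most $b$, with each site in at most $b$ of them. Let $f_j\in[-1,1]$ be a function of the realizations on $B_j$, and let $\bar f_j$ be its conditional mean given the realizations outside $B_j$. With $Y=\sum_j(f_j-\bar f_j)$ and $\kappa=(k+1)b^2$,*

$$\mathbb E\,e^{\theta Y}\le e^{\kappa N\theta^2/2},\qquad\theta\in\mathbb R.$$

*Consequently, for $u>0$, each of $\Pr\{Y\ge u\}$ and $\Pr\{Y\le-u\}$ is at most $e^{-u^2/(2\kappa N)}$.*

## 3. Proofs

### 3.1 Concentration and the ID estimator

*Proof of Theorem 6.* Each $B_j$ meets or is adjacent to at most $\kappa-1$ of the other regions. Color the indices with $\kappa$ colors so that regions of the same color are disjoint and not adjacent. Let $Y_c$ be the sum of the $N_c$ terms of color $c$.

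Condition on the realizations outside the regions of color $c$. By Lemma 1, the corresponding $f_j$ are independent with means $\bar f_j$. Hoeffding's lemma gives $\mathbb E\,e^{\theta Y_c}\le e^{N_c\theta^2/2}$. By Hölder's inequality,

$$\mathbb E\,e^{\theta Y}\le\prod_c\big(\mathbb E\,e^{\kappa\theta Y_c}\big)^{1/\kappa}\le e^{\kappa N\theta^2/2}.$$

The tail bounds follow from Markov's inequality. □

**Lemma 2.** *Let $|C|=s$, and let $B\supseteq C$ contain all neighbors of $C$. Let $\bar\sigma$ be the conditional mean of $\sigma(C,B)$ given the realizations outside $B$. Then $\bar\sigma\ge q^{2^s|B|}\delta(C)^2$, and $\bar\sigma=0$ if $\delta(C)=0$.*

*Proof.* First condition on the realizations outside $C$, and suppose that the $2^s$ realizations used coincide on $B\setminus C$. On $C$ they are then i.i.d. with law $p=Q_C(\cdot|x)$. For blocks $g_0,g_1$ that differ at every site, put

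$$p_+=\prod_{|y|\text{ even}}p(g_y),\qquad p_-=\prod_{|y|\text{ odd}}p(g_y).$$

The score is nonzero exactly when $X^{1,y}(C)=g_y$ and $X^{2,y}(C)=g_{y+z}$ for all even $y$, for some such pair and some $z\in\{0,1\}^C$. Here addition is modulo $2$. The triple $(g_0,g_1,z)$ is unique, because each coordinate takes both values on the even vectors.

The score of this outcome is $(-1)^{|z|}$. Its probability is $p_+^2$ for even $z$ and $p_+p_-$ for odd $z$. The conditional mean is therefore

$$2^{s-1}\sum_{g_0,g_1}p_+(p_+-p_-)=2^{s-2}\sum_{g_0,g_1}(p_+-p_-)^2. \tag{3}$$

The equality holds because exchanging $g_0$ and $g_1$ at one site exchanges $p_+$ and $p_-$.

The sum in (1) equals $\log(p_+/p_-)$, so (3) vanishes if $\delta(C)=0$. Otherwise take a maximizer $x,g_0,g_1$ in (1). The two blocks necessarily differ at every site. Since $p_\pm\ge q^{s2^{s-1}}$, we get $(p_+-p_-)^2\ge q^{s2^s}\delta(C)^2$. Given the values outside $B$, all $2^s$ realizations equal this $x$ on $B\setminus C$ with probability at least $q^{2^s|B\setminus C|}$. All other values on $B\setminus C$ contribute nonnegatively. □

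*Proof of Theorem 1.* There are at most $|\Delta_D|^{t-1}$ candidate shapes, and they include $\mathcal S_t$. Theorem 6 applies to each $T(C)$ with $b=t|\Delta_D|$ and $k+1=|\Delta_D|$. By Lemma 2, the conditional means sum to zero if $C\notin\mathcal S_t$. They sum to more than $2\tau$ if $\mathcal E(C)>2\tau q^{-t2^t|\Delta_D|}$. In either case an error requires a one-sided deviation of at least $\tau$, and the union bound finishes the proof. □

*Proof of Theorem 2.* Treat each $s\le t$ separately. Let $\Xi$ be the set of sites at which the first $2^s$ realizations are not all equal. A translate $F$ of a candidate shape with $s$ sites can have a nonzero score only if

$$\Xi\cap\Delta_D^j=F\quad\text{for all }j\in F. \tag{4}$$

Cut $\Lambda$ into cells of side $D$, and list the points of $\Xi$ in each cell. A site $j$ in (4) lies in a cell with at most $s$ such points. For every point $j\in\Xi$ of such a cell, compute $\Xi\cap\Delta_D^j$ by scanning at most $3^d$ lists, and store it if it has $s$ elements. Each list is scanned at most $3^ds$ times, so this costs $O(|\Lambda|)$.

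The sets satisfying (4), and their scores, are now found in constant time per site. A shape is a key of at most $dt$ integers in $[-D,D]$, and $D\le|\Lambda|$ unless $\bar\Lambda$ is empty. Radix sorting therefore adds the scores by shape in time $O(|\Lambda|)$. Shapes that do not occur have $T(C)=0$. □

### 3.2 Hiding interactions

**Lemma 3.** *Let $\mathcal Z=\prod_j\mathcal Z_j$ be a finite product of finite subsets of $\mathbb R$. For $M>0$ put $\varphi_j(z)=\sum_{v\in\mathcal Z_j}e^{2Mvz-Mv^2}$. Let $\gamma$ be a positive function on $\mathcal Z$. Suppose that $M$ is large enough given $\gamma$, or that $\gamma$ is close enough to a fixed positive constant given $M$. Then there are weights $w(v)>0$ with*

$$\sum_{v\in\mathcal Z}w(v)\,e^{2Mv\cdot z}=\gamma(z)\prod_j\varphi_j(z_j),\qquad z\in\mathcal Z.$$

*Proof.* Consider the stochastic matrix

$$\Theta(z,v)=\frac{e^{2Mv\cdot z-M\|v\|_2^2}}{\prod_j\varphi_j(z_j)}=\frac{e^{-M\|z-v\|_2^2}}{\sum_{v'}e^{-M\|z-v'\|_2^2}}.$$

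It is invertible, since the Gaussian kernel is strictly positive definite. The identity holds with $w(v)=e^{-M\|v\|_2^2}(\Theta^{-1}\gamma)(v)$. Positivity follows in the first case because $\Theta$ tends to the identity as $M\to\infty$. It follows in the second because $\Theta^{-1}$ fixes constants. □

For a function $U$ of one configuration, put $\widetilde U(x^1,\dots,x^m)=\sum_aU(x^a)$. A *random term* on a region $F$ is a finitely supported positive measure $w$ on functions $U:A^F\to\mathbb R$. Its *transform* is $\Psi_w=\sum_Uw(U)e^{\widetilde U}$.

**Lemma 4.** *Let $V$ be finite and let $w_1,\dots,w_N$ be random terms. For $U=(U_1,\dots,U_N)$ let $Q_U=Z(U)^{-1}\exp\sum_jU_j$. Give $U$ prior probability proportional to $Z(U)^m\prod_jw_j(U_j)$. Then the law of $m$ realizations is proportional to $\prod_j\Psi_{w_j}$.*

*Proof.* The factor $Z(U)^m$ cancels the normalization of $Q_U^{\otimes m}$, and the remaining sum over $U$ factorizes. □

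*Proof of Theorem 3.* **Step 1: one interaction.** Let $t\le|F|\le k+1$. Let $z$ be the vector of the numbers $z_S=\widetilde\chi_S\in\{-m,\dots,m\}$, indexed by the nonempty $S\subset F$ with $|S|<t$. With $b_i=(1-\eta(x(i)))/2\in\{0,1\}$,

$$\chi_F=\sum_{S\subseteq F}(-2)^{|S|}\prod_{i\in S}b_i .$$

The terms with $|S|\ge t$ are multiples of $2^t$. The others are linear combinations of $1$ and the $\chi_S$ with $|S|<t$. Hence $z$ determines $\widetilde\chi_F$ modulo $2^t$.

Since $|\widetilde\chi_F|\le m<2^t$, only two consecutive members of this residue class can occur. So there is a function $c(z)$ such that always

$$\widetilde\chi_F-c(z)=\pm2^{t-1}.$$

Set $c(z)=0$ at vectors $z$ that do not occur. For $J>0$, the positive functions

$$\gamma_\pm(z)=\frac{e^{\mp Jc(z)}}{2\cosh(2^{t-1}J)}$$

satisfy

$$\gamma_+(z)e^{J\widetilde\chi_F}+\gamma_-(z)e^{-J\widetilde\chi_F}=1. \tag{5}$$

Apply Lemma 3 to $\gamma_+$ and $\gamma_-$, with every $\mathcal Z_j=\{-m,\dots,m\}$, and write $\varphi$ for the common $\varphi_j$. This is possible for any $J$ if $M$ is large, and for any $M$ if $J$ is small. One choice serves for the finitely many sizes of $F$. By (5), we obtain a random term supported on functions

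$$\pm J\chi_F+2M\sum_Sv_S\chi_S,\qquad|v_S|\le m,$$

whose transform is $\prod_S\varphi(z_S)$.

**Step 2: finite $V$.** Place this term on every $F\in K$ with $|F|\ge t$. Let $S$ be a single site or a member of $K_{t-1}$. It lies in at most $2^k$ such sets $F$. The random term giving weight $e^{-Mv^2}$ to $2Mv\chi_S$, for $v=-m,\dots,m$, has transform $\varphi(z_S)$. Add copies of it until the factor $\varphi(z_S)$ occurs exactly $2^k$ times. For $S\in K_{t-1}$, also add the deterministic term $(J+2^{k+1}Mm)\chi_S$.

The product of all transforms now depends only on $K_{t-1}$. By Lemma 4, so does $P_K$.

Every field in the support of the prior is proportional to $\exp\sum_FJ_F\chi_F$, where $F$ runs over $K$ and the single sites. By construction, $|J_F|\ge J$ for $F\in K$, and all coefficients satisfy $|J_F|\le J^*=J+2^{k+2}Mm$. Each site lies in at most $2^k$ of these sets, so the field has bound

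$$q=|A|^{-1}e^{-2^{k+1}J^*}.$$

If $C\notin K$, no $F$ contains $C$, and $\delta(C)=0$. If $C\in K$, choose $g_0$ and $g_1$ on which $\eta$ equals $1$ and $-1$, respectively. The sum in (1) becomes $2^{|C|}\sum_{F\supseteq C}J_F\chi_{F\setminus C}(x)$. Its average over uniform signs outside $C$ is $2^{|C|}J_C$, so $\delta(C)\ge4J=:\delta_0$. Taking $J$ large and then $M$ large makes $\delta_0$ large. Taking $M$ small and then $J$ small makes $q$ close to $1/|A|$.

**Step 3: $V=\mathbb Z^d$.** Apply Step 2 on $\Delta_n$ to the members of $K$ contained in it. Extend the fields by independent uniform values outside $\Delta_n$.

These fields lie in the set $\mathcal M$ of laws satisfying Definition 1 with the graph $K_2$ and the bound $q$. This set is defined by polynomial equations and weak inequalities between cylinder probabilities, so it is weakly compact. On $\mathcal M$, each $Q_C(g|x)$ is a ratio of cylinder probabilities bounded away from zero. Hence $\delta(C)$ is continuous on $\mathcal M$.

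Choose a subsequence, depending only on $K_{t-1}$, along which the laws of the data converge. Along a further subsequence the priors converge to some $\Pi_K$. Since $Q\mapsto Q^{\otimes m}$ is continuous, $P_K$ is the chosen limit law. Each of the countably many conditions $\delta(C)\ge\delta_0$ for $C\in K$, and $\delta(C)=0$ for $C\notin K$, is closed and has prior probability one for large $n$. All of them therefore hold $\Pi_K$-almost surely. □

### 3.3 Linear hypotheses

*Proof of Theorem 4.* **The test.** We may assume $m=\nu(W)$. Start with $W_0=\mathbb R^{A^C}$. As long as $W_{l-1}\ne W$, choose types and weights satisfying (2) with $W'=W_{l-1}$, and put

$$G_l(f)=\sum_j\lambda_je^{f\cdot\alpha_j}-e^{f\cdot\alpha},\qquad W_l=\{f\in W_{l-1}:f\perp\alpha_j-\alpha\text{ for all }j\}.$$

Then $W\subseteq W_l\subsetneq W_{l-1}$, so the construction ends with some $W_L=W$. Every $G_l$ vanishes on $W$.

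Write $d_l(f)=\operatorname{dist}(f,W_l)$. For $f\in W_{l-1}$, the numbers $y_j=f\cdot(\alpha_j-\alpha)$ satisfy $\sum\lambda_jy_j=0$. Thus

$$G_l(f)=e^{f\cdot\alpha}\sum_j\lambda_j(e^{y_j}-1-y_j).$$

On a bounded subset of $W_{l-1}$ this is at least a positive constant times $d_l(f)^2$. Now project an arbitrary $f$ onto $W_{l-1}$, and use that $G_l$ and $d_l^2$ are Lipschitz on bounded sets. We obtain a constant $c$ with

$$d_l(f)^2\le c\,\big(G_l(f)+c\,d_{l-1}(f)\big) \tag{6}$$

for all $l$ and all $f$ with entries in $[|C|\log q,0]$.

For each type, fix an $m$-tuple of blocks having that type, and let $\mathbf 1_\alpha$ be its indicator. The function $\psi_l=\sum_j\lambda_j\mathbf 1_{\alpha_j}-\mathbf 1_\alpha$ has values in $[-1,1]$. Its mean under $p^{\otimes m}$ is $G_l(\log p)$.

Let $\Lambda=\Delta_n$ and $N=|\Lambda|$, take $D_n$ as in Corollary 1, and put $B=C+\Delta_{D_n}$. Let $T_l$ be the sum of $\psi_l(X^1(C^i),\dots,X^m(C^i))$ over those $i\in\bar\Lambda$ for which all realizations coincide on $B^i\setminus C^i$. Reject $H_0$ if some $T_l$ exceeds $N^{2/3}$.

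For large $n$, the region $B^i$ lies in $\Lambda$ and contains the neighbors of $C^i$. Define a random measure $\omega$ as follows. For each $i\in\bar\Lambda$ and each block $g$ on $B^i\setminus C^i$, place a mass at $\log Q_{C^i}(\cdot|g)$. This mass is the conditional probability, given the realizations outside $B^i$, that all of them show $g$.

Then $\omega$ has total mass at most $N$, and the conditional means of the terms of $T_l$ sum to $\int G_l\,d\omega$. By Theorem 6 and the Borel–Cantelli lemma, eventually almost surely

$$\Big|T_l-\int G_l\,d\omega\Big|\le N^{2/3}\quad\text{for all }l.$$

Under $H_0$ the integrals vanish, so the test eventually accepts.

Put $I_l=N^{-1}\int d_l^2\,d\omega$, so that $I_0=0$. If the test accepts, then (6) and the Cauchy–Schwarz inequality give

$$I_l\le2cN^{-1/3}+c^2I_{l-1}^{1/2}.$$

Hence $I_L\le N^{-a}$ for a fixed $a>0$ and large $n$. Under $H_1$, however, Lemma 1 gives

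$$I_L\ge q^{m|B|}N^{-1}\sum_{i\in\bar\Lambda}\delta_W(i)^2\ge N^{-o(1)}.$$

So under $H_1$ the test eventually rejects.

**The converse.** Let $m<\nu(W)$, and choose $W'\supsetneq W$ from which $W$ is not $m$-separated. Let $(f_j)$ be a basis of $W$, and let $\mathcal Z_j$ be the set of values of $z_j=\widetilde f_j$. For each vector $z$ that occurs, let $\mathcal Y_z$ be the set of linear functionals $U\mapsto U\cdot\alpha$ on $W'$ given by the types $\alpha$ with statistic $z$.

By the failure of (2), no point of $\mathcal Y_z$ is a convex combination of the others. So for each $y\in\mathcal Y_z$ there is $U_y\in W'$ with $y(U_y)>y'(U_y)$ for all other $y'\in\mathcal Y_z$. This condition is open, so we may take $U_y\notin W$. After multiplying the $U_y$ by a large constant, the vectors

$$\big(e^{y'(U_y)-y(U_y)}\big)_{y'\in\mathcal Y_z},\qquad y\in\mathcal Y_z,$$

are close to the standard basis. The all-ones vector is then interior to the cone they generate.

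Let $\mathcal U$ be the finite set of all the $U_y$, for all $z$. Subtracting a small multiple of each vector $(e^{y'(U)})_{y'}$, $U\in\mathcal U$, from the all-ones vector leaves it in this cone. Hence there are positive functions $\gamma_U$ with

$$\sum_{U\in\mathcal U}\gamma_U(z)\,e^{\widetilde U}=1$$

on all $m$-tuples. Put $\gamma_U=1$ at vectors $z$ that do not occur.

Lemma 3, with $M$ large, now gives a random term supported on $\mathcal U+W$ with transform $\prod_j\varphi_j(z_j)$. The random term giving weight $e^{-M\|v\|_2^2}$ to $2M\sum_jv_jf_j\in W$, for $v\in\prod_j\mathcal Z_j$, has the same transform. Place the first term on every translate of $C$ in $\Delta_n$, or the second on every translate. By Lemma 4, the two priors give the same law of the data.

Any other translate misses a site of $C^i$. So $\log Q_{C^i}(\cdot|x)$ equals the term placed on $C^i$ modulo $W$. For $C^i\subseteq\Delta_n$ we thus have $\delta_W(i)\ge\min_{U\in\mathcal U}\operatorname{dist}(U,W)>0$ under the first prior, and $\delta_W(i)=0$ under the second. All these fields have a common graph and a common bound $q$, and $\delta_W(i)$ is continuous on the corresponding set $\mathcal M$. The limit is taken as in Step 3 above. □

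### 3.4 Arbitrary families of structures

*Proof of Theorem 5.* (i) Write $K^*=K_t(Q)$, and set

$$b=t(2k+1)2^k,\qquad\kappa=(k+1)b^2,\qquad\mu=\min\{1,q^{2^tb}\delta_0^2\},$$

$$L=2^{k+6}/\mu,\qquad c_2=\mu^2/(2^{t+9}\kappa),\qquad\beta=c_2m,\qquad h=4r(\beta).$$

Form $\ell=\lfloor m/2^t\rfloor\ge m/2^{t+1}$ disjoint groups of $2^t$ realizations.

**Comparing two structures.** Name two distinct members $K,K'$ of $\mathcal K$ so that $N=|K'\setminus K|\ge\rho/2$, where $\rho=\rho(K,K')$. For $C\in K'\setminus K$, let $B(C)$ consist of $C$ and its neighbors in $K_2\cup K_2'$. These regions satisfy the conditions of Theorem 6 with the above $b$. Add the scores $\sigma(C,B(C))$ over all such $C$ and all groups. Say that $K'$ *beats* $K$ if the sum exceeds $\mu\ell N/2$, and that $K$ beats $K'$ otherwise.

Suppose that $\rho\ge Lh$ and that one of the two, denoted $K^\circ$, is within distance $h$ of $K^*$. Call $C\in K'\setminus K$ exceptional if it belongs to exactly one of $K^\circ$ and $K^*$, or contains an endpoint of an edge of $K^*\setminus K^\circ$. The number of exceptional sets is at most

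$$h+2h\,2^k\le2^{k+2}h\le\mu N/8.$$

For every other $C$, the region $B(C)$ contains the true neighbors of $C$, and Lemma 2 applies.

In each group, the conditional means therefore sum to at most $\mu N/8$ if $K^\circ=K$, and to at least $3\mu N/4$ if $K^\circ=K'$. Multiplying the exponential bounds of Theorem 6 over the independent groups gives

$$\Pr\{K^\circ\text{ is beaten}\}\le e^{-\mu^2\ell N/(32\kappa)}\le e^{-4\beta\rho}. \tag{7}$$

**The estimator.** Let $\mathcal N$ be a maximal subfamily of $\mathcal K$ with mutual distances greater than $h$. Put $r_*=2r(\beta)$ if this is positive, and $r_*=1/4$ otherwise. A ball of radius $r_*$ contains at most one member of $\mathcal N$. For $r\ge r_*$, a maximal $r$-separated subset shows that every ball of radius $2r$ is covered by at most $e^{H(r)}\le e^{\beta r}$ balls of radius $r$. By iteration, a ball of radius $v$ contains at most $e^{2\beta v}$ members of $\mathcal N$.

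For $K\in\mathcal N$, let $R(K)$ be the largest distance from $K$ to a member of $\mathcal N$ that beats it, or $0$ if there is none. Let $\widehat K$ minimize $R$. Choose $K^\circ\in\mathcal N$ within distance $h$ of $K^*$. If $\widehat K\ne K^\circ$, one of them beats the other, so $\rho(\widehat K,K^\circ)\le R(K^\circ)$. By (7), summing over integers $v$,

$$\Pr\{\rho(\widehat K,K^*)\ge(L+1)h+u\}\le\sum_{v\ge Lh+u}e^{2\beta v-4\beta v}\le\frac{e^{-2\beta u}}{1-e^{-2c_2}} .$$

This proves (i).

(ii) Let $\beta=16Jm$. We may assume $r(\beta)>0$. Choose $r>r(\beta)/2$ with $H(r)\ge\beta r$, and a subfamily of size $n=e^{H(r)}\ge2$ with mutual distances in $(r,4r]$. Any two of its members satisfy

$$Q_K^{\otimes m}\le e^{8Jrm}\,Q_{K'}^{\otimes m}\le\sqrt n\,Q_{K'}^{\otimes m}.$$

The events $\{\rho(\widehat K,K)\le r/2\}$ are disjoint. Their probabilities under the respective laws $Q_K^{\otimes m}$ thus sum to at most $\sqrt n$, and one of them is at most $n^{-1/2}<3/4$. □
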